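# Knowledge-Based Programs as Plans: Worst-Case Size and the Power of Unobserved Coins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Knowledge-based programs (KBPs) are plans whose branching conditions test what the agent knows. They can be far smaller than standard policies. We ask how large they have to be. We first prove, with no complexity assumption and with loops allowed, that some solvable conformant problems need KBPs of doubly exponential size whenever the conditions have bounded Boolean depth or polynomial length. For unrestricted conditions, we show that the question is equivalent to one about Boolean formulas. For instance, all solvable problems have KBPs polynomial in the number of states and the size of the problem if and only if EXP has polynomial-size formulas. If instead E needs circuits of size $2^{\Omega(m)}$, then a table of all knowledge states is optimal in the worst case, up to a polynomial. Finally, we give the agent auxiliary variables, on which it can compute and which it can toss without observing the outcome. Every solvable conformant or deterministic problem then has a polynomial-size KBP. It can be written down in polynomial time, though it may be very slow to execute. Without the tosses, exponential size is still needed.

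## 1. INTRODUCTION

A knowledge-based program (KBP) [7] selects actions by evaluating epistemic conditions, as in **while** $\neg\mathbf K\varphi$ **do** $\pi$. Lang and Zanuttini [12, 13] studied such programs as plans for partially observable domains. The agent has to reason at execution time, and in exchange its plan can be short. They proved that KBPs are more succinct than policies which branch on observations, and they classified plan verification and plan existence. Zanuttini *et al.* [23] develop this approach further.

These results exhibit problems on which KBPs do well. They leave open what KBPs guarantee on an arbitrary solvable problem. With $n$ variables there are $2^n$ states and about $2^{2^n}$ knowledge states, so a table of doubly exponential size always works. Can epistemic branching always save one exponential, or both? The complexity results of [13] exclude polynomial size unless EXPSPACE = 2-EXPTIME, but this argument says nothing about conformant problems. As far as we know, the explicit size lower bounds in this literature concern other policy languages, or KBPs without loops.

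Related questions have been studied for other representations. Limits on compact plans and policies, mostly under complexity assumptions, are given by Papadimitriou and Tsitsiklis [18], Liberatore [15], and Bäckström and Jonsson [2]. Nebel [17] compares planning formalisms by means of bounded-depth circuits. Closest in form to our equivalences are those of Fearnley *et al.* [8], who show for instance that all satisfiable CTL specifications have small and fast implementations if and only if EXP ⊆ P/poly. The difficulty specific to KBPs is that they have free access to an exponentially large memory, the knowledge state, and may run for a doubly exponential time before a given decision.

We borrow three ideas. Storing a Turing machine tape in a knowledge state is the technique behind the hardness results of [19, 9, 20, 12]. Help bits can be removed by solving many instances at once, as shown by Amir *et al.* [1] (see also Beigi *et al.* [3], and Cai [5] for constant-depth circuits). We do this with a randomized form of the halving algorithm [16]. Lastly, a space-bounded planner can itself serve as a compact plan, as observed for fully observable planning by Jonsson *et al.* [11].

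Sections 2 and 3 fix the framework. Section 4 studies the KBPs of [13], and Section 5 adds auxiliary variables. We obtain three main results.

(a) Some conformant problems of size $\Theta(\ell)$ need KBPs of size $2^{2^{\Theta(\ell/d)}}$ when conditions have depth $d$, for $2\le d\le \ell/(3\log\ell)$. Any KBP for them has an exponentially long condition or doubly exponential size (Proposition 4). These bounds are unconditional.

(b) With unrestricted conditions, bounds on the worst-case size of KBPs are equivalent to bounds on the formula size of PSPACE (for conformant problems) or of EXP (in general). Under a standard hardness hypothesis, the worst-case size is $2^{\Theta(2^n)}$ (Propositions 5 and 6).

(c) With auxiliary variables that can be tossed, a valid KBP for any solvable conformant or deterministic problem can be computed in polynomial time. Without tosses, exponential size is necessary (Propositions 7 and 8).

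## 2. PRELIMINARIES

A *state* is a valuation of a set $X$ of $n$ variables, and a *knowledge state* $M$ is a nonempty set of states. For a propositional formula $\varphi$, the *atom* $\mathbf K\varphi$ holds in $M$ if all states of $M$ satisfy $\varphi$. A *condition* (an SKNNF formula in [13]) is built with $\wedge$ and $\vee$ from *epistemic literals* $\mathbf K\varphi$ and $\neg\mathbf K\varphi$. Its *size* is its number of symbols. Its *depth* is the nesting depth of $\wedge$ and $\vee$, of unbounded fan-in, above the epistemic literals. Thus $\mathbf K\varphi$ has depth 0 whatever $\varphi$ is, and a DNF of epistemic literals has depth at most 2.

*Boolean formulas* also have unbounded fan-in, with negations pushed to the leaves. Their size is their number of leaves. Families of formulas and circuits are nonuniform, and $m$ denotes their input length. We write $\log$ for $\log_2$.

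We use Savitch's theorem and the following results.

- **(F1)** Alternating polynomial space equals EXP, and alternating linear space equals $\mathsf E=\mathsf{DTIME}(2^{O(m)})$ [6].
- **(F2)** Majority has formulas of polynomial size [22].
- **(F3)** There is an absolute constant $c$ such that a formula of depth $D\geq1$ and size $s\ge2$ has average sensitivity at most $(c\log s)^D$ [4]. The *average sensitivity* of $g$ is $\sum_i\Pr_x[g(x)\ne g(x\oplus e_i)]$, for uniform $x$.
- **(F4)** There is an absolute constant $c$ with the following property. Let $p:\mathbb F^\lambda\to\mathbb F$ be a polynomial of total degree at most $D$ over a finite field. Let $g$ agree with $p$ on a fraction at least $\delta>c\sqrt{D/|\mathbb F|}$ of the points. Then some randomized machine with oracle $g$ computes $p$ at every point with bounded error. Its description and running time are polynomial in $\lambda$, $D$, $\log|\mathbb F|$ and $1/\delta$ [21].

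## 3. PROGRAMS, PLANNING PROBLEMS AND PLAN SIZE

We use the framework of [13]. An *ontic action* is given by a formula over $X\cup X'$ which relates each state to its nonempty set of outcomes. Its only *successor* at $M$ is the set of all outcomes of states in $M$. An *epistemic action* is given by a list of *feedbacks* $\mathbf K\varphi_i$ such that $\bigvee_i\varphi_i$ is valid. Its successors at $M$ are the nonempty sets $M\cap Mods(\varphi_i)$, and the environment chooses among them.

KBPs are generated from actions and the empty program by the constructs

$$\pi;\pi'\qquad \textbf{if }\Phi\textbf{ then }\pi\textbf{ else }\pi'\qquad \textbf{while }\Phi\textbf{ do }\pi,$$

where the condition $\Phi$ is evaluated in the current knowledge state. The *size* of a KBP is its number of action occurrences plus the total size of its conditions. Its *depth* is the largest depth of a condition. Bounding the depth does not restrict the nesting of **if** and **while**.

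A *planning problem* $P=(I,A_O,A_E,G)$ consists of an initial knowledge state given by a propositional formula, sets of ontic and epistemic actions, and a goal condition. Its size $|P|$ is $n$ plus the total size of its formulas. A KBP is *valid* if every execution from $I$ terminates in a knowledge state satisfying $G$, and $P$ is *solvable* if it has a valid KBP. We call $P$ *conformant* if $A_E=\emptyset$, and *deterministic* if each ontic action has one outcome in each state.

DEFINITION 1 (PLAN SIZE). *For a solvable problem $P$, $\kappa(P)$ is the least size of a valid KBP, and $\kappa_d(P)$ is the least size of a valid KBP of depth at most $d$.*

EXAMPLE 1. *Divide the variables into registers $Q,J,B$, where $J$ has $\nu$ bits. Consider a Turing machine configuration $C$ with control state $q$, head position $h$, and a cyclic tape $T$ of $2^\nu$ cells. It is represented by*
$$M_C=\{(q,\ (i-h)\bmod 2^\nu,\ T[i]) : 0\le i<2^\nu\}.$$
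*The atom $\mathbf K(J=j\to B=a)$ says that the cell at offset $j$ from the head contains $a$.*

## 4. WORST-CASE SIZE

*Upper Bounds.*

A knowledge state has *rank* 0 if it satisfies $G$. It has rank at most $i+1$ if, for some action, all its successors have rank at most $i$. If a knowledge state has no finite rank, then every action has a successor without finite rank. Hence $I$ has finite rank whenever $P$ is solvable.

Let NEXT be the language of triples $(P,M,\alpha)$ such that $M$ has finite nonzero rank and $\alpha$ is the first action whose successors at $M$ all have smaller rank. Here $M$ is written as a vector of $2^n$ bits. Backward induction puts NEXT in EXP. For conformant problems, ranks are distances in the graph of knowledge states, so this restriction of NEXT is in PSPACE.

PROPOSITION 1. *Let $P$ be solvable. Then $\kappa_2(P)\le2^{O(2^n)}$. If NEXT has formulas of size at most $F(m)$, with $F$ nondecreasing, then*
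$$\kappa(P)\le O(n|P|)\cdot F\big(2^n+O(|P|\log|P|)\big).$$
*For conformant $P$, formulas for the conformant restriction of NEXT suffice.*

PROOF. For each action $\alpha$, fix $P$ and $\alpha$ in the formula for NEXT. Replace the input bit "$s\in M$" with $\neg\mathbf K\neg s$, reading the state $s$ as a conjunction of literals. Call the resulting condition $\Phi_\alpha$. The program
$$\textbf{while }\neg G\textbf{ do if }\Phi_{\alpha_1}\textbf{ then }\alpha_1\textbf{ else if }\Phi_{\alpha_2}\textbf{ then }\alpha_2\textbf{ else}\dots$$
lowers the rank at each iteration. It is therefore valid, and it has the size stated.

For the first bound, discard the actions that are never selected. Then write $\neg G$ and each $\Phi_\alpha$ as a DNF with one term per satisfying knowledge state. □

*Forcing a Plan to Answer Questions.*

Our hard problems present every string $z$ in turn inside the knowledge state. The plan has to announce an answer for $z$, which is checked only afterwards.

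Fix a relation $R$ on pairs of bit strings, and an alternating machine accepting it. Let $N\ge0$ and $k\ge1$ be such that each $z\in\{0,1\}^N$ is related to exactly one $Y(z)\in\{0,1\}^k$. Let $s\ge N+k$ bound the space of the machine on inputs of these lengths, and let $b$ divide $k$. Constants in the next statement depend only on the machine.

PROPOSITION 2. *There is a solvable problem $P=\mathrm{Ann}(R,N,k,b)$ whose ontic actions include $\mathrm{say}(x)$ for $x\in\{0,1\}^b$, together with knowledge states $M_{z,w}$ for $z\in\{0,1\}^N$ and bit strings $w$ of length at most $k$, such that:*

1. *$n=\log s+O(1)$ and $|P|\le2^bs^{O(1)}$. If $b=1$ then $|P|=O(n)$. If the machine is deterministic, then $P$ is conformant and deterministic.*
2. *For fixed $\varphi$ and $|w|$, the truth value of $\mathbf K\varphi$ in $M_{z,w}$ is a constant or a conjunction of literals over the bits of $z$ and $w$.*
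3. *Every execution of a valid KBP visits $M_{z,\varepsilon}$ for every $z$. From there, its next $k/b$ ontic actions are say actions spelling $Y(z)$. Once a prefix $w$ has been spelled, the knowledge state is $M_{z,w}$ until the next ontic action.*
4. *Suppose that the machine is deterministic, that $b=1$, and that each bit of $Y$ has a formula of size at most $\sigma$ and depth at most $d$. Then $\kappa_d(P)=O(kn\sigma)$.*

PROOF. We build a machine which runs one round for each $z$, starting with $0^N$. A round begins with tape $z\,?^k$ followed by blanks, the head on the first "?", and a control state $q_?$ used for no other purpose. On reading "?" in this state, the machine has two transitions, $\mathrm{say}(0)$ and $\mathrm{say}(1)$. Each writes a marked copy of its bit, moves right, and stays in $q_?$.

On reaching a blank, the machine tests $R(z,y)$ on a copy of $z$ and of the word $y$ just written. Rejecting branches of the test get stuck. On an accepting branch, the machine accepts if $z=1^N$. Otherwise it cleans the tape, increments $z$, and starts the next round. The initial configuration is accepting, and the space used is $O(s)$.

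Apply Proposition 10 in the Appendix with $\nu=\log s+O(1)$. If $b>1$, replace the two say actions with their $2^b$ compositions of length $b$, each described by a DNF with one term per state. Since $b$ divides $k$, the problem remains solvable. This gives Item 1.

Let $M_{z,w}$ represent, as in Example 1, the configuration of round $z$ just after $w$ has been written. Once $|w|$ is fixed, so is the head position. Then $\mathbf K\varphi$ is a conjunction of one constraint per cell, and each cell depends on at most one bit of $z$ or $w$. This gives Item 2.

By Proposition 10, an execution of a valid KBP follows a path of accepting configurations to the accepting state. Such a path goes through every round. The configuration reached after writing a complete answer $y\ne Y(z)$ is not accepting. This gives Item 3.

For Item 4, use a loop **while** $\neg\mathbf K(Q=acc)$ around a case analysis. Each transition other than a say transition, applicable in state $q$ on symbol $a$, is selected by the atom $\mathbf K(Q=q\wedge(J=0\to B=a))$. The moment for announcing bit $i$ is recognized by
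$$\mathbf K\big(Q=q_?\wedge(J=k-i\to B={?})\wedge(J=k-i+1\to B=\text{blank})\big).$$
At that moment each bit of $z$ lies at a fixed offset from the head, so an atom of size $O(n)$ reads it. Substitute these atoms into the formula for bit $i$ of $Y$, and branch on the result to $\mathrm{say}(1)$ or $\mathrm{say}(0)$. □

DEFINITION 2. *Let $L$ be a language with characteristic function $f$. Let $R_L(z,y)$ hold if $z$ consists of $|y|$ blocks $z_i$ of equal length and $y_i=f(z_i)$ for all $i$. For $1\le b\le m$, let $P(L,m,b)=\mathrm{Ann}(R_L,bm^2,bm,b)$.*

Each round of this problem asks $bm$ questions of length $m$. If $L\in\mathsf{EXP}$, we take $s=m^{O(1)}$ by (F1). If $L\in\mathsf{PSPACE}$, we moreover take a deterministic machine.

*From Plans to Formulas.*

A *control point* of a KBP is its start, or the position just after an action occurrence. When round $z$ begins, the control point depends on the whole past execution, and we have no efficient way of computing it from $z$. It may well encode the first few answers. However, a KBP of size $S$ has at most $S+1$ control points, so it cannot store much more than $\log S$ answers in this way. The next proposition exploits this.

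PROPOSITION 3. *Let $\pi$ be a valid KBP for $P(L,m,b)$, of size $S$ and depth at most $d$. Suppose that $r=\lceil10\ln(S+1)/b\rceil$ is at most $m$.*

1. *For every distribution $\mu$ on $\{0,1\}^m$, some formula of depth at most $d+8$ and size at most $4m^4S^{r+7}$ agrees with $f$ with $\mu$-probability at least $9/10$.*
2. *Some formula of size $m^{O(1)}S^{r+7}$ computes $f$ on all of $\{0,1\}^m$.*

PROOF. Let $t=rb\le m^2$. Set all blocks of $z$ but the first $t$ to zero, and write $z=(z_1,\dots,z_t)$. Let $U$ be the set of control points.

*One candidate answer per control point.* Proposition 11 in the Appendix gives conditions $\mathrm{Next}_{u,v}$, of depth at most $d+3$ and with at most $S^5$ epistemic literals, which select the next ontic occurrence $v$ after the control point $u$. By Proposition 2(2), for fixed $w$, the statement $M_{z,w}\models\mathrm{Next}_{u,v}$ is a formula in $z$ of depth at most $d+4$ and size at most $S^5m^3$.

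A *path* is a sequence $\bar v=(v_1,\dots,v_r)$ of occurrences of say actions. Let $w_j$ be the word spelled by $v_1,\dots,v_j$. For $u\in U$, put $v_0=u$, identify each occurrence with the control point after it, and define
$$E_{u,\bar v}(z)=\bigwedge_{j=1}^r\big[M_{z,w_{j-1}}\models\mathrm{Next}_{v_{j-1},v_j}\big].$$
For given $u$ and $z$, at most one path satisfies this formula. Indeed, at the first place where two paths differ, they require mutually exclusive conditions of the same knowledge state. If there is such a path, let $h_u(z)\in\{0,1\}^t$ be the word it spells. By Proposition 2(3),
$$\text{for every }z\text{ there is }u\in U\text{ with }h_u(z)=f(z_1)\cdots f(z_t).\tag{1}$$

Let $A_{u,w}$ be the disjunction of the $E_{u,\bar v}$ over all paths whose word begins with $w$. It says that $h_u(z)$ is defined and begins with $w$. Its depth is at most $d+6$, and its size is at most $S^{r+5}m^4$.

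*Eliminating the control point.* Fix $z$. For $1\le i\le t+1$, let $U_i$ be the set of those $u$ for which $h_u(z)$ is defined and has its first $i-1$ bits correct. These sets decrease with $i$, and they are nonempty by (1).

Order $U$ uniformly at random. Predict $f(z_i)$ by the $i$th bit of $h_u(z)$, where $u$ is the first element of $U_i$. The prediction is wrong exactly when $u\notin U_{i+1}$. So the expected number of wrong predictions is
$$\sum_{i=1}^t\Big(1-\frac{|U_{i+1}|}{|U_i|}\Big)\le\sum_{i=1}^t\ln\frac{|U_i|}{|U_{i+1}|}\le\ln(S+1)\le\frac t{10}.$$

Now draw the blocks independently from $\mu$, and draw $i$ uniformly. By averaging, we can fix the order, the index $i$, and all blocks other than $z_i$, so that the prediction is wrong with probability at most $1/10$ over $z_i$. The word $w=f(z_1)\cdots f(z_{i-1})$ is now a constant, and the prediction equals
$$\bigvee_{u\in U}\Big(A_{u,w1}\wedge\bigwedge_{u'<u}\neg A_{u',w}\Big).$$
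This is a formula in $z_i$ of depth at most $d+8$ and size at most $(S+1)^2S^{r+5}m^4$. Item 1 follows.

*Removing the error.* By Item 1 and the minimax theorem, there is a distribution over such formulas which is correct on each input with probability at least $9/10$. By Hoeffding's inequality, the majority of $O(m)$ independent samples errs on a given input with probability less than $2^{-m}$. Some choice of samples is therefore correct on all inputs, and (F2) gives Item 2. □

*Lower Bounds.*

We begin with the bounds that need no assumption.

PROPOSITION 4. *There are solvable, conformant, deterministic problems $P_\ell$ of size $\Theta(\ell)$, and a constant $c>0$, such that the following hold for all large $\ell$.*

1. *If $0\le d\le\ell/(3\log\ell)$, then $\log\kappa_d(P_\ell)\ge c\,2^{\ell/(2d+16)}$. If also $d\ge2$, then $\kappa_d(P_\ell)=2^{2^{\Theta(\ell/d)}}$.*
2. *If a valid KBP has size $S$ and at most $t$ distinct atoms in each condition, then $t+\log S\ge c\,2^{\ell/20}$.*
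3. *$\kappa(P_\ell)=2^{\Theta(\ell)}$.*

PROOF. Let $m=2^\ell$ and $P_\ell=P(\mathrm{PARITY},m,1)$. Put $S=\kappa_d(P_\ell)$ and $r=\lceil10\ln(S+1)\rceil$. If $r>m$, the lower bound in Item 1 is immediate.

Otherwise, apply Proposition 3(1) with the uniform distribution. The resulting formula is correct on both $x$ and $x\oplus e_i$ with probability at least $0.8$. Its average sensitivity is thus at least $0.8m$. By (F3),
$$2^{\ell/(d+8)}=O\big(\log(4m^4S^{r+7})\big)=O(\ell+\log^2S),$$
with constants independent of $d$. For large $\ell$ we have $d+8\le\ell/(2\log\ell)$, so the left side is at least $\ell^2$. The term $\ell$ can therefore be dropped, and the lower bound follows.

For the upper bound we use the classical formulas for parity. Take a tree of parity gates with $d-1$ levels and fan-in $a=\lceil m^{1/(d-1)}\rceil$. Expand the levels alternately as DNFs and CNFs, and merge adjacent gates of the same type. The result has depth $d$ and size at most $2^{2da}$. Proposition 2(4) gives $\log\log\kappa_d(P_\ell)\le\ell/(d-1)+O(\log\ell)=O(\ell/d)$.

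For Item 2, rewrite each condition as a DNF over its atoms. This yields a valid KBP of depth at most 2 and size $O(2^tS)$. Apply Item 1, decreasing $c$ if necessary.

The lower bound in Item 3 follows from Item 2, since $t\le S$. The upper bound follows from Proposition 2(4), since parity has formulas of size $m^2$. □

Can the restriction on conditions be removed from the doubly exponential bound, by choosing other problems? Item 3 below says exactly what this would take.

PROPOSITION 5. *Let $P$ range over all solvable problems and let $\mathcal C=\mathsf{EXP}$, or let $P$ range over solvable conformant problems and let $\mathcal C=\mathsf{PSPACE}$. In either case:*

1. *$\kappa(P)\le(2^n+|P|)^{O(1)}$ for all $P$ if and only if every language in $\mathcal C$ has formulas of size $m^{O(1)}$.*
2. *$\kappa(P)\le2^{|P|^{O(1)}}$ for all $P$ if and only if every language in $\mathcal C$ has formulas of size $2^{(\log m)^{O(1)}}$.*
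3. *$\kappa(P)\le2^{2^{o(|P|)}}$ for all $P$ if and only if every language in $\mathcal C$ has formulas of size $2^{m^{o(1)}}$.*

PROOF. The "if" directions follow from Proposition 1. The relevant version of NEXT belongs to $\mathcal C$, and its input length is polynomial in $2^n+|P|\le2^{|P|+1}$.

Conversely, let $L\in\mathcal C$. For Item 1, take $b=\lceil\log m\rceil$. Both the number of states and the size of $P(L,m,b)$ are $m^{O(1)}$, so this problem has a valid KBP of size $S=m^{O(1)}$. Then $r=O(1)$, and Proposition 3(2) gives polynomial-size formulas for $L$.

For Items 2 and 3, take $b=1$, so that the problem has size $\Theta(\log m)$. The hypothesis gives $\log S=(\log m)^{O(1)}$ or $\log S=m^{o(1)}$, respectively. In both cases $r=O(\log S)$ is at most $m$ for large $m$. Proposition 3(2) then gives formulas of size $m^{O(1)}2^{O(\log^2S)}$, as required. □

Under the hypothesis from which Impagliazzo and Wigderson derive P = BPP [10], the table of Proposition 1 is optimal up to a polynomial.

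PROPOSITION 6. *Suppose that for some $\epsilon>0$, a language $L\in\mathsf E$ needs circuits of size $2^{\epsilon m}$ for all large $m$. Then there are solvable problems with arbitrarily large $n$, with $|P|=O(n)$ and $\kappa(P)=2^{\Theta(2^n)}$. If $L$ is decidable in linear space, they can be taken conformant.*

PROOF. Fix a constant $\lambda\ge2$, to be chosen below. Let $\mathbb F=\mathrm{GF}(2^m)$, defined by the first irreducible polynomial of degree $m$, and let $H$ consist of its first $2^{\lceil m/\lambda\rceil}$ elements. Embed $\{0,1\}^m$ in $H^\lambda$ by padding strings and cutting them into $\lambda$ pieces. Extend the characteristic function of $L$ by zero to $H^\lambda$. Let $p:\mathbb F^\lambda\to\mathbb F$ be its interpolating polynomial, with individual degrees below $|H|$ and total degree at most $D=\lambda|H|$.

By Lagrange's formula, the graph $R$ of $p$ is decidable in time $2^{O(m)}$, hence in alternating linear space. It is decidable in deterministic linear space if $L$ is. Let $P=\mathrm{Ann}(R,\lambda m,m,1)$. Then $2^n=\Theta(m)$ and $|P|=O(n)$.

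Take a valid KBP of size $S$. For each control point $u$, a circuit of size $(Sm)^{O(1)}$ simulates $m$ announcements from $u$ and $M_{z,\varepsilon}$. It maintains the current control point and the word $w$ spelled so far, and evaluates the conditions of Proposition 11 by means of Proposition 2(2). For every $z$, one of these circuits outputs $p(z)$, by Proposition 2(3). Hence one of them agrees with $p$ on a fraction at least $1/(S+1)$ of the points.

If $S\ge2^{m/8}$, the lower bound holds. Otherwise (F4) applies for large $m$, because $\sqrt{D/|\mathbb F|}=O(2^{-m/4})$. Amplify the resulting machine and fix its random bits. For large $m$, this gives a circuit for $L$ of size at most $(Sm2^{m/\lambda})^{c_0}$, where $c_0$ does not depend on $\lambda$. Choosing $\lambda\ge2c_0/\epsilon$ yields
$$S\ge2^{\epsilon m/(2c_0)}/m=2^{\Omega(2^n)}.$$
The upper bound is Proposition 1. □

## 5. PLANS WITH A SCRATCHPAD

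The programs considered so far have no variables of their own. We now give them some.

DEFINITION 3 (SCRATCHPAD). *A scratchpad of width $\omega$ adds variables $c_1,\dots,c_\omega$ to a problem. They are initially false, are unaffected by the original actions, and may occur in conditions. It also adds two kinds of ontic actions, which change $c_i$ only:*

- *the assignments $c_i:=\neg(c_j\wedge c_k)$;*
- *the actions $\mathrm{toss}(c_i)$, which give $c_i$ a nondeterministic value.*

*The goal and the epistemic actions are unchanged.*

No probabilities are involved, and the outcome of a toss is never observed. Every reachable knowledge state is a product $M\times Z$, where the original actions affect only $M$ and the new ones only $Z$. So a scratchpad gives no information about the environment and does not change solvability.

Its use is that $\nu$ tosses produce a set $Z$ large enough to hold a tape of $2^\nu$ cells. Proposition 12 in the Appendix makes this precise for *drivers*, that is, Turing machines which can execute the actions of $P$ and query its feedback atoms. A driver working in exponential space compiles into a KBP of polynomial size.

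A driver can keep $M$ explicitly on its tape. After an ontic action, it computes the successor. After an epistemic action, it intersects $M$ with $Mods(\varphi_i)$ for each feedback $\mathbf K\varphi_i$ which now holds. This is correct even when feedbacks overlap: the feedback actually received is among these, and the new knowledge state is contained in all of the sets used.

PROPOSITION 7. *There is a polynomial-time algorithm which, given a problem $P$ that is conformant or deterministic, outputs a KBP of depth 0 using a scratchpad of width $O(n+\log|P|)$. This KBP is valid whenever $P$ is solvable.*

PROOF. Call $M'$ an *exit* of $M$ if it is reachable from $M$ by zero or more ontic actions, and one of the following holds:

- $M'\models G$;
- for some epistemic action, all successors at $M'$ are proper subsets of $M'$ of finite rank.

A knowledge state with an exit has finite rank. Conversely, from a knowledge state of finite rank, follow rank-decreasing actions until $G$ holds or the next action is epistemic. In the latter case, the successors have smaller rank, so they are proper subsets. Thus $M$ has finite rank exactly when it has an exit.

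This gives a recursive test. Enumerate the candidates $M'$, decide reachability by Savitch's theorem, and recurse on the proper subsets involved. For conformant problems there is no recursive call. For deterministic problems, ontic actions never increase the cardinality of a knowledge state, so the recursion depth is at most $2^n$. In both cases the test uses space $(2^n+|P|)^{O(1)}$.

The driver finds an exit of the current $M$ and walks to it along a shortest path, recomputing distances at each step. It halts if $G$ holds. Otherwise it performs the epistemic action witnessing the exit, and starts again with a strictly smaller knowledge state of finite rank. If $P$ is solvable, it therefore halts in the goal. Apply Proposition 12 with $\nu=O(n+\log|P|)$. □

The algorithm does not decide solvability, since all the search takes place at execution time. For the problems $P_\ell$ of Proposition 4, the least plan size is thus doubly exponential with atomic conditions, singly exponential with arbitrary conditions, and polynomial with atomic conditions and a scratchpad.

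Proposition 7 fails for ordinary memory, however much of it is available.

PROPOSITION 8. *There are arbitrarily large solvable, conformant, deterministic problems $P$ for which every valid KBP that uses a scratchpad, but no toss, has size $2^{\Omega(|P|)}$.*

PROOF. Fix a universal machine with linear space overhead. Let $y_m$ be the first $m$-bit string that is not output by any program of length less than $m$ halting within space $m^2$. It exists by counting, and it is computable in space polynomial in $m$. Let $R$ relate the empty string to each $y_m$, and let $P=\mathrm{Ann}(R,0,m,1)$. Then $|P|=\Theta(\log m)$.

Let $\pi$ be a valid KBP without tosses, of size $S\le m/\log m$. It mentions at most $3S$ scratch variables, and their values are always known. Proposition 2(3) remains true with a scratchpad (see Proposition 10), so the first $m$ original actions of $\pi$ spell $y_m$.

To simulate $\pi$ up to that point, it suffices to store $\pi$, the position in it, the scratch valuation, and the prefix $w$ spelled so far. An atom is evaluated by going through the states of $M_{\varepsilon,w}$ one at a time. So a program of length $O(S\log m)$ outputs $y_m$ in space $O(m)$. For large $m$, this forces $S=\Omega(m/\log m)$. □

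We finally turn to problems with both sensing and nondeterminism. The first item below is in the spirit of Levin's universal search [14].

PROPOSITION 9.

1. *Given any problem $P$ and an integer $k$ in unary, one can compute in polynomial time a KBP with a scratchpad which is valid whenever $P$ has a valid KBP of size at most $k$, with or without a scratchpad.*
2. *All solvable problems $P$ have valid KBPs of size $|P|^{O(1)}$ with a scratchpad if and only if $\mathsf{EXP}\subseteq\mathsf{DSPACE}(2^{(\log m)^{O(1)}})$.*

PROOF. A KBP of size at most $k$ mentions at most $3k$ scratch variables. It is invalid exactly when some execution ends outside the goal, or returns to the same program position with the same knowledge state. By Savitch's theorem, validity is therefore decidable in space $(2^{n+3k}+|P|)^{O(1)}$ (compare [12]).

For Item 1, the driver enumerates the KBPs of size at most $k$ until it finds a valid one. It then interprets that KBP, keeping both $M$ and the simulated $Z$ on its tape. Apply Proposition 12.

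For Item 2, first assume the inclusion. Then NEXT can be decided in space $2^{|P|^{O(1)}}$. Apply Proposition 12 to the driver which executes the action selected by NEXT until $G$ holds.

Conversely, assume that polynomial size suffices. Let $L\in\mathsf{EXP}$ and $x\in\{0,1\}^m$. Construct $P(L,m,1)$, which has size $O(\log m)$, and find a valid KBP of size $(\log m)^{O(1)}$ by enumeration. Simulate one of its executions until the round in which $z$ is $x$ followed by zeros. By Proposition 2(3), the next original ontic action says whether $x\in L$. The whole computation uses space $2^{(\log m)^{O(1)}}$. □

## 6. CONCLUSION

The table summarizes the worst-case size of a smallest valid plan, as a function of $|P|$.

| | conformant problems | all problems |
|---|---|---|
| conditions of bounded depth | doubly exponential | doubly exponential |
| arbitrary conditions | at least exponential; at most exponential iff PSPACE has quasi-polynomial formulas | at least exponential; at most exponential iff EXP has quasi-polynomial formulas |
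| scratchpad without tosses | at least exponential | at least exponential |
| scratchpad with tosses | polynomial | polynomial iff EXP is in quasi-polynomial space |

Two limitations remain. First, we have not proved an unconditional doubly exponential bound for arbitrary conditions. By Proposition 5, this is equivalent to proving that some language in EXP needs formulas of size $2^{m^\epsilon}$, for some $\epsilon>0$ and infinitely many $m$. Second, the short plans of Section 5 may perform doubly exponentially many scratch actions between two original actions. We leave open the exact trade-off between this delay and the size of the plan.

# APPENDIX

## A. WORST-CASE SIZE

We take one-tape alternating machines in the following normal form, which preserves space up to a constant factor. An *ordinary* state $q$ has transitions $(q,a,q',a',e)$, which read $a$, write $a'$, enter $q'$, and move by $e\in\{-1,0,1\}$. A *universal* state $q$ has two distinct ordinary successor states $q^0,q^1$, entered without changing the tape or the head. The state $acc$ is ordinary and has no transition.

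The *accepting* configurations form the least set containing those in state $acc$, the ordinary ones with some accepting successor, and the universal ones with two accepting successors. The encoding below is a variant of those in [19, 9, 20].

PROPOSITION 10. *Fix such a machine. Let $C_0$ be a configuration from which it uses fewer than $2^\nu$ cells, and whose tape consists of $O(1)$ runs of equal symbols. There is a problem with $\nu+O(1)$ variables, size $O(\nu)$, initial knowledge state $M_{C_0}$ and goal $\mathbf K(Q=acc)$, such that:*

1. *Each transition is an ontic action, which maps $M_C$ to $M_{C'}$ when the transition leads from $C$ to $C'$. Epistemic actions leave every $M_C$ unchanged.*
2. *If $C_0$ is accepting, the problem is solvable. If the machine has no universal state, the problem is conformant and deterministic.*
3. *Every execution of a valid KBP follows a computation path from $C_0$ to $acc$, through accepting configurations only. At an ordinary configuration, its next ontic action, if any, is an applicable transition.*

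*Item 3 persists if some transition actions are replaced with compositions of transition actions. It also persists if a scratchpad is added, its variables and actions being disregarded.*

PROOF. States are triples $(p,j,c)$ as in Example 1, with an extra control value $\dagger$. We pad the control states and the alphabet so that every valuation is a triple. The action for a transition $(q,a,q',a',e)$ maps $(p,j,c)$ to
$$\begin{cases}(q',\,j-e,\,a')&\text{if }p=q,\ j=0,\ c=a,\\(q',\,j-e,\,c)&\text{if }p=q,\ j\ne0,\\(\dagger,\,j,\,c)&\text{otherwise.}\end{cases}$$

If there are universal states, we add two actions. The ontic action *split* replaces a universal $p$ nondeterministically with $p^0$ or $p^1$, and any other $p$ with $\dagger$. The epistemic action *look* has feedbacks $\mathbf K(Q=p)$ for all $p$.

The relation $j'=j+1 \bmod 2^\nu$ has a formula of size $O(\nu)$: the lowest bit flips, and each other bit flips exactly when the bit below it goes from 1 to 0. Comparisons of $J$ with a constant also have size $O(\nu)$, and $O(1)$ of them describe $M_{C_0}$. This gives the size bound.

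Item 1 is immediate. For Item 2, turn a finite accepting computation tree into a KBP. At each universal node, use *split*, then *look*, then a test on $Q$.

For Item 3, note that ontic actions preserve $\dagger$, and that *look* can return $\dagger$ whenever it is possible. So a valid KBP never reaches a knowledge state containing a $\dagger$-state.

At $M_C$ with $C$ ordinary, every ontic action other than an applicable transition creates such a state. At $M_C$ with $C$ universal, every ontic action but *split* does. After *split*, the knowledge state is $M_{C^0}\cup M_{C^1}$, where $C^0,C^1$ are the successors of $C$. There the goal is false and every ontic action creates a $\dagger$-state. The KBP must therefore *look*, and either $M_{C^0}$ or $M_{C^1}$ may result.

Executions thus follow computation paths, and can stop only in state $acc$. Suppose that one reaches a nonaccepting configuration. If it is ordinary, all its successors are nonaccepting. If it is universal, *look* can select a nonaccepting successor. Some execution then never reaches the goal, contradicting validity.

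A composition of transitions creates a $\dagger$-state unless each of its steps is applicable. Scratch actions affect neither the original variables nor the goal. So the same argument covers both variants. □

PROPOSITION 11. *Let $\pi$ be a KBP of size $S$ and depth at most $d$. For each control point $u$ and each occurrence $v$ of an ontic action, there is a condition $\mathrm{Next}_{u,v}$, of depth at most $d+3$ and with at most $S^5$ epistemic literals, such that:*

1. *For fixed $u$, these conditions are mutually exclusive.*
2. *If an execution is at $u$ with knowledge state $M$, and keeps this knowledge state until it reaches its next ontic occurrence $v$, then $M\models\mathrm{Next}_{u,v}$.*

PROOF. For a program $\rho$, we define a list $\Lambda(\rho)$ of pairs, each consisting of an ontic occurrence and a *guard*. Write $\Phi\wedge\Lambda$ for the list $\Lambda$ with $\Phi$ conjoined to each guard.

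- For an ontic occurrence $v$, the list contains only $v$, guarded by the empty conjunction.
- For an epistemic action or the empty program, the list is empty.
- For $\rho;\rho'$, it is $\Lambda(\rho)$ followed by $\Lambda(\rho')$.
- For **if** $\Phi$ **then** $\rho$ **else** $\rho'$, it is $\Phi\wedge\Lambda(\rho)$ followed by $\neg\Phi\wedge\Lambda(\rho')$.
- For **while** $\Phi$ **do** $\rho$, it is $\Phi\wedge\Lambda(\rho)$.

Run $\rho$ with all conditions evaluated in a fixed $M$. We claim that if the run reaches an ontic occurrence, then the first one reached is the first entry of $\Lambda(\rho)$ whose guard holds in $M$. We also claim that if the run terminates without reaching one, then no guard holds.

Both claims follow together by structural induction, and only loops need comment. If the loop condition is false, the loop terminates and all guards are false. If it is true, an iteration without an ontic occurrence would be repeated identically forever. So the loop cannot terminate without reaching an ontic occurrence, and if it reaches one, it does so in its first iteration.

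What remains to be executed at $u$ is a sequence of subprograms of $\pi$. At the start it is $\pi$ itself. Otherwise, going up the syntax tree from $u$, we collect the remainder of each enclosing sequence and the whole of each enclosing loop. The remainders are disjoint, and there are fewer than $S$ loops. Hence the list $(v_1,\Gamma_1),(v_2,\Gamma_2),\dots$ of this sequence has at most $S^2$ entries. Each guard has depth at most $d+1$ and at most $S$ epistemic literals. Put
$$\mathrm{Next}_{u,v}=\bigvee_{i:\,v_i=v}\Big(\Gamma_i\wedge\bigwedge_{j<i}\neg\Gamma_j\Big),$$
using $\mathbf K\top$ and $\mathbf K\bot$ for the constants. The bounds and both properties follow. □

## B. PLANS WITH A SCRATCHPAD

DEFINITION 4 (DRIVER). *Number the actions and feedback atoms of $P$ by binary words of length $\lceil\log(|P|+1)\rceil$. A driver is a deterministic one-tape machine with distinguished states call, yes, no and halt. When it enters call, one of these numbers is written on its tape, starting at the head. If the number denotes an action, that action is executed and the driver resumes in yes. If it denotes an atom, the driver resumes in yes or no according to whether the atom currently holds.*

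PROPOSITION 12. *Fix a driver. Given $P$, an input word $D$, and an integer $\nu>\log(|P|+1)$ in unary, one can compute in polynomial time a KBP of depth 0 and size $O(\nu^2(|P|+|D|))$, using a scratchpad of width $O(\nu)$, with the following property. If the driver uses fewer than $2^\nu$ cells on input $D$, then, given the same feedbacks, the KBP executes the same actions of $P$ as the driver, and terminates when the driver halts.*

PROOF. The scratchpad contains the registers $Q,J,B$ of Example 1, one variable which stays false, and $O(\nu)$ work variables.

Any map on the registers that has a circuit of size $O(\nu)$ can be carried out by $O(\nu)$ assignments. We evaluate the circuit in the work variables, then copy its outputs back by double negation. Work variables are written before they are read, so their earlier values are irrelevant. Assignments act on each possible state separately. Such a sequence therefore replaces the projection of $Z$ onto the registers with its image under the map. We need only maps which set $Q$ to a constant, and maps of the form
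$$(p,j,c)\mapsto\begin{cases}(q',\,j-e,\,a')&\text{if }j=0,\\(q',\,j-e,\,c)&\text{otherwise.}\end{cases}\tag{2}$$
All of these have circuits of size $O(\nu)$.

Encode the blank symbol by zeros. The KBP first tosses the $\nu$ bits of $J$, after which the registers represent a blank tape. It then uses $O(|D|+1)$ maps of the form (2) to write $D$, bring the head back, and enter the initial state.

The rest of the KBP is a loop **while** $\neg\mathbf K(Q=halt)$ around a case analysis with two kinds of cases.

- For each transition $(q,a,q',a',e)$ of the driver, the atom $\mathbf K(Q=q\wedge(J=0\to B=a))$ selects the assignments for (2).
- For each number $i_0i_1\cdots$ of an action or feedback atom, the atom $\mathbf K(Q=call\wedge\bigwedge_j(J=j\to B=i_j))$ selects the corresponding call. For an action, the KBP executes it and sets $Q$ to *yes*. For an atom, it branches on that atom and sets $Q$ to *yes* or *no*.

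By induction, at the start of each iteration the projection of $Z$ is $M_C$, where $C$ is the current configuration of the driver, and $M$ is the knowledge state produced by the actions that the driver has requested.

The initialization has size $O(\nu(|D|+1))$. There are $O(1)$ transition cases of size $O(\nu)$, and $O(|P|)$ calls of total size $O(\nu^2|P|)$. Every condition is an epistemic literal. □
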